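# Expression Trees with Square Roots: Size Bounds for Approximation and Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we relate the size of an expression tree built from field operations and square roots to the precision that it can deliver. We count each rational constant as one node. We show that $\Theta(\log p)$ nodes are necessary and sufficient to approximate $\arctan(x)$ for $x>0$, or $\ln(1+x)$ for $0<x\le 2^p$, with relative error $2^{-p}$. With $O(\log^2p)$ nodes the trees can be made subtraction-free. Every fixed expression that also uses $\exp,\ln,\arctan,\sin,\cos$ can be approximated with absolute error $2^{-p}$ by a tree with $2^{O(\sqrt{\log p})}$ nodes, on any fixed compact set that avoids the singularities of its operations. Without square roots, each of these five functions needs $\Omega(p/\log p)$ nodes.

The classical fast methods reuse intermediate results, which a tree cannot do. We use instead long chains of square roots that read their argument only once. Such chains also give a lower bound for exact evaluation. Even when the digits of all constants are counted, there are subtraction-free expressions of length $n$ whose value differs from $1$ by a nonzero amount below $2^{-n^{\Omega(\log n)}}$.

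## 1 Introduction

Exact real arithmetic evaluates an expression to a precision chosen by the user. In a top-down approach, each operation determines how accurately its arguments must be known and passes these requests down the expression tree. A subtraction of nearly equal numbers can force it to repeat a request with a higher precision.

Keshishzadeh and Groote [1] develop such an approach for relative errors. They first treat the field operations and the square root. They then replace each transcendental function by an algebraic expression, arranged so that cancellation is under control. For the logarithm and the arctangent these expressions are Riemann sums with at least $2^{p-2}$ terms at precision $p$. In their conclusion they point to two directions for improvement: the number of terms in the approximations, and the growth of the fractions that represent real numbers.

The first direction has a well-known answer when intermediate results may be shared. The arithmetic-geometric mean gives the logarithm in $O(\log p)$ operations [2, 3]. However, each iterate is used at least twice, so this computation unfolds into a tree of size polynomial in $p$. All earlier approximations that we know of give trees with at least $p^{1-o(1)}$ nodes. For the second direction, van der Hoeven [4] showed that cancellation in elementary expressions need not be polynomially bounded.

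In this article, we study how far one can go in both directions within the grammar of [1]. In the first three results, size is the number of nodes, and the constants are arbitrary rationals that depend on $p$.

1. The optimal size for $\arctan(x)$ on $x>0$, and for $\ln(1+x)$ on $0<x\le2^p$, is $\Theta(\log p)$.
2. On the same ranges, there are subtraction-free trees of size $O(\log^2p)$. The procedures of [1] evaluate them without recomputation.
3. A fixed expression of the full grammar, on a fixed compact set that avoids its singularities, has algebraic approximations of size $2^{O(\sqrt{\log p})}$ with absolute error $2^{-p}$.
4. In a closed algebraic expression of length $n$, digits included, a single subtraction can cancel $n^{\Omega(\log n)}$ bits. An evaluator that returns a fraction in binary must then write that many bits.

**Overview.** Section 2 fixes the model, and Section 3 gives lower bounds on the size of approximations. We approximate the logarithm and the arctangent in Section 4 and the remaining operations in Section 5. Section 6 proves the bound on cancellation. We discuss related work in Section 7 and conclude in Section 8. Auxiliary facts are proved in Appendix A.

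## 2 Expressions: Size & Precision

We use the grammar of [1], extended with variables $x$:

$$E::=c\mid x\mid -E\mid E\cdot E\mid \tfrac1E\mid E+E\mid\sqrt E\mid e^E\mid\ln(E)\mid\arctan(E)\mid\cos(E)\mid\sin(E).\tag{1}$$

Here $c$ is rational. Differences and quotients are abbreviations.

**Definition 1.** An expression is *algebraic* if it uses only the first seven forms, and *rational* if it also avoids square roots. It is *subtraction-free* if it is algebraic, has no negation, and has only positive constants. Its *size* is the number of nodes of its tree. Its *length* is its size plus the number of binary digits in the numerators and denominators of its constants.

An expression is *defined* at a point if all arguments of square roots and logarithms are positive there and all arguments of inverses are nonzero. It is then analytic near that point. Following [1], we say that $r$ approximates $z$ with *precision* $p$ if $|z-r|<2^{-p}|r|$.

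Among the algebraic operations, the procedures of [1, Section 5] recompute only at additions whose arguments have opposite signs. Hence they evaluate a subtraction-free expression with positive inputs in one pass.

**Definition 2.** A *chain* is an algebraic expression in one variable in which that variable occurs exactly once.

A composition of chains is a chain, and its size is at most the sum of their sizes.

We often write expressions with real constants. If such an expression is defined on a compact set, then its value is jointly continuous in the variables and the constants. We can therefore replace the constants by rationals of the same sign, with an arbitrarily small uniform error.

## 3 Lower Bounds on the Size of Approximations

The following bounds come from a standard degree argument (compare [3]). We include the proof because it sets the scale for our constructions.

**Theorem 3.1.** *Let $f$ be one of $\ln,\arctan,\exp,\sin,\cos$, and let $I$ be a fixed compact interval of positive length in its domain. Suppose that an algebraic expression $E$ of size $s$ is defined on $I$ and satisfies $|E-f|\le2^{-p}$ there. Then:*

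*i. $s=\Omega(\log p)$.*

*ii. If $E$ is rational, then $s=\Omega(p/\log p)$.*

*Proof.* By Proposition 1, we have $P(x,E(x))=0$ for a nonzero polynomial $P(x,y)$ of degree at most $D$ in $x$ and at most $K$ in $y$. In general we can take $(D,K)=(s2^s,2^s)$, and for rational $E$ we can take $(s,1)$. We scale $P$ so that its largest coefficient has absolute value $1$. The mean value theorem gives $|P(x,f(x))|\le 2^{O(D+K)-p}$ on $I$.

For the five choices of $f$, let $H(u,v)$ be, respectively,

$$P(e^v,u),\quad \cos^D(v)\,P(\tan v,u),\quad P(u,e^v),\quad P(u,\sin v),\quad P(u,\cos v).$$

In each case $H(u,v)=\sum_{|j|\le A}h_j(u)e^{j\omega v}$, where $\omega\in\{1,\mathrm i\}$, $\deg h_j\le B$ and $\{A,B\}=\{D,K\}$. Moreover, $|H(u,u)|\le2^{O(D+K)-p}$ on a fixed interval.

Put $N=(2A+1)(B+1)=O(DK)$. By Proposition 2, all coefficients of the $h_j$ are at most $N^{O(N)}2^{-p}$ in absolute value. A bound of this form then holds for $H$, and hence for $P$, on a fixed rectangle. Lagrange interpolation on a grid gives such a bound for the coefficients of $P$. One of them is $\pm1$, so $p=O(N\log N)$. Both claims follow. ∎

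## 4 Approximating the Logarithm and the Arctangent by Chains

Both functions reduce to the smooth positive function

$$\Phi(y)=\int_0^1\frac{dv}{1+(y^2-1)v^2},\qquad \tfrac12\le y\le2 .$$

For $y\ne1$ we put $\sigma=\operatorname{sgn}(1-y)$ and $\theta(y)=\sqrt{|1-y^2|}\,\Phi(y)$. Then

$$\theta(y)=\sigma\int_y^1\frac{dt}{t\sqrt{|1-t^2|}}=\begin{cases}\operatorname{artanh}\sqrt{1-y^2}&\text{if }y<1,\\ \arctan\sqrt{y^2-1}&\text{if }y>1.\end{cases}\tag{2}$$

We first describe a chain (Section 4.1). We use it to approximate $\Phi$ (Section 4.2), and then we apply range reduction (Section 4.3). All implied constants in this section are absolute.

### 4.1 The Chain

Fix $0<\varepsilon\le\frac14$ and define

$$a_0=1,\quad b_0=\varepsilon,\quad a_{j+1}=\frac{a_j+b_j}2,\quad b_{j+1}=\sqrt{a_jb_j}.$$

The intervals $[b_j,a_j]$ are nested and shrink to a point $\mu=\mu(\varepsilon)$. Let $n=2\lceil\log_2\log_2(1/\varepsilon)\rceil+2$. Proposition 3 gives

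$$2^n\Big(\frac{a_{n-1}}{b_{n-1}}-1\Big)\le\varepsilon^2.\tag{3}$$

These numbers do not depend on the argument, so they will be constants of our expressions. Define

$$\varphi_j(y)=\sqrt{a_ja_{j+1}\frac{y+b_j}{y+a_j}}=\sqrt{a_{j+1}b_j+\frac{a_{j+1}(a_j-b_j)}{1+a_j/y}}.\tag{4}$$

This is Gauss's transformation of elliptic integrals. The second form shows that it is a subtraction-free chain of constant size. Thus $Y_0=y$ and $Y_{j+1}=\varphi_j(Y_j)$ define subtraction-free chains $Y_j$ of size $O(j+1)$.

The map $\varphi_j$ is increasing, sends $a_j$ to $a_{j+1}$ and $b_j$ to $b_{j+1}$, and is bounded by $a_j$. Hence, for $\frac12\le y\le2$, we have $Y_j>b_j$, the difference $a_j-Y_j$ has the sign of $1-y$, and

$$Y_n,\ a_n,\ \mu\in[b_{n-1},a_{n-1}].\tag{5}$$

Direct calculation gives

$$\varphi_j'(y)=\frac{a_ja_{j+1}(a_j-b_j)}{2\varphi_j(y)(y+a_j)^2},\tag{6}$$

$$a_{j+1}^2-\varphi_j(y)^2=\frac{a_{j+1}(a_j-b_j)(a_j-y)}{2(y+a_j)},\qquad \varphi_j(y)^2-b_{j+1}^2=\frac{a_j(a_j-b_j)(y-b_j)}{2(y+a_j)}.$$

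Put $Q_j(y)=(a_j^2-y^2)(y^2-b_j^2)$. These identities show that $Q_{j+1}(\varphi_j(y))=\varphi_j'(y)^2Q_j(y)$. By induction,

$$Q_j(Y_j(y))=Y_j'(y)^2\,Q_0(y).\tag{7}$$

For $y\neq1$, a change of variables now gives

$$u:=\sigma\int_y^1\frac{dt}{\sqrt{|Q_0(t)|}}=\sigma\int_{Y_n}^{a_n}\frac{dt}{\sqrt{|Q_n(t)|}}.\tag{8}$$

Finally, $|Q_0(t)|=t^2|1-t^2|(1-\varepsilon^2/t^2)$. Comparing with (2), we obtain

$$\sqrt{|Q_0(y)|}=y\sqrt{|1-y^2|}\,\big(1+O(\varepsilon^2)\big),\qquad u=\theta(y)\big(1+O(\varepsilon^2)\big).\tag{9}$$

### 4.2 Approximations in the Base Interval

**Theorem 4.1.** *For $p\ge2$ there is a subtraction-free expression of size $O(\log^2p)$ that approximates $\Phi$ with precision $p$ on $[\frac12,2]$. Its variable occurs $O(\log p)$ times.*

*Proof.* Define

$$W(y)=\sum_{j=0}^{n-1}\frac{2^jb_j\,Y_j'(y)}{Y_j(Y_j+b_j)},\qquad \kappa=\sum_{j=0}^{n-1}2^jb_j(a_j-b_j)\ge\tfrac34\varepsilon .$$

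We claim that

$$\frac{y\,W(y)}{\kappa}=\Phi(y)\big(1+O(\varepsilon)\big).\tag{10}$$

**Proof for equality (10):** By continuity we may assume $y\ne1$. We fix $\sigma$ and regard $y$ and the $Y_j$ as functions of $u$, using dots for derivatives in $u$. Then $\dot y=-\sigma\sqrt{|Q_0(y)|}$. From (7) we get $\dot Y_j^2=\sigma Q_j(Y_j)$, and differentiation gives $\ddot Y_j=\frac\sigma2Q_j'(Y_j)$. Substituting these two formulas yields

$$\sigma\frac{d^2}{du^2}\ln Y_j=\frac{a_j^2b_j^2}{Y_j^2}-Y_j^2,\qquad \sigma\frac{d^2}{du^2}\ln(Y_j+b_j)=\frac{b_j(b_jY_j+a_j^2)}{Y_j+b_j}-Y_j^2 .$$

Put $g_j=a_j^2b_j^2/Y_j^2$. By (4), $2g_{j+1}=b_j(a_j+b_j)(Y_j+a_j)/(Y_j+b_j)$. Therefore

$$\sigma\frac{d^2}{du^2}\ln\Big(1+\frac{b_j}{Y_j}\Big)=2g_{j+1}-g_j-a_jb_j.\tag{11}$$

At $u=0$ we have $g_j=b_j^2$, and the right-hand side of (11) equals $b_j(a_j-b_j)$.

Let $\Psi=\sigma\sum_{j<n}2^j\ln(1+b_j/Y_j)$. Summing (11) with weights $2^j$ gives a telescoping sum, so

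$$\ddot\Psi-\kappa=2^n(g_n-b_n^2)-(g_0-b_0^2).$$

We have $|g_0-b_0^2|=\varepsilon^2|y^{-2}-1|\le3\varepsilon^2$. By (3) and (5),

$$2^n|g_n-b_n^2|\le2^n\big((a_{n-1}/b_{n-1})^2-1\big)\le3\varepsilon^2 .$$

Thus $|\ddot\Psi-\kappa|\le8\varepsilon\kappa$. The chain rule gives $\dot\Psi=\sqrt{|Q_0(y)|}\,W(y)$, which vanishes at $u=0$. Integrating, we obtain

$$\sqrt{|Q_0(y)|}\,W(y)=\kappa u\big(1+O(\varepsilon)\big).$$

Equality (10) now follows from (9).

**Size of the expression:** Put $t_j=2^jb_j/(Y_j(Y_j+b_j))$ and $m_j=\varphi_j'(Y_j)$. Since $Y_j'=m_0\cdots m_{j-1}$, we can write

$$W=t_0+m_0\big(t_1+m_1(t_2+\dots+m_{n-2}\,t_{n-1})\big).$$

By (6), each $t_j$ and each $m_j$ is a subtraction-free expression containing at most three chains. Hence $W$ has size $O(n^2)$ and contains $y$ only $O(n)$ times. We choose $\varepsilon=2^{-p-C}$ for a sufficiently large constant $C$, so that $n=O(\log p)$. Finally, we make the constants rational. ∎

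If subtraction is allowed, then a bounded number of chains is enough. One chain essentially computes $\sin(\mu\theta)$ or $\sinh(\mu\theta)$. We recover $\theta$ from a difference quotient in the parameter $\mu$.

**Theorem 4.2.** *Let $J$ be $[\frac34,1]$ or $[1,\frac32]$. For $p\ge2$ there is an algebraic expression of size $O(\log p)$ that approximates $\Phi$ with precision $p$ on $J$. Its variable occurs at most eight times.*

*Proof.* For $y\in[\frac12,2]\setminus\{1\}$ define

$$S=\sqrt{\frac{\sigma(a_n^2-Y_n^2)}{a_n^2-b_n^2}},\qquad \alpha=\int_0^S\frac{dv}{\sqrt{1-\sigma v^2}} .$$

Thus $S=\sin\alpha$ if $\sigma=1$, and $S=\sinh\alpha$ if $\sigma=-1$. Substituting $t^2=a_n^2-\sigma(a_n^2-b_n^2)v^2$ in the last integral of (8) gives

$$u=\int_0^S\frac{dv}{t\sqrt{1-\sigma v^2}} .$$

Here $t$ lies between $a_n$ and $Y_n$, so $t=\mu(1+O(\varepsilon^2))$ by (3) and (5). Together with (9), this gives

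$$\alpha=\mu\,\theta(y)\big(1+O(\varepsilon^2)\big).\tag{12}$$

Let $0<\delta\le\frac14$ be small. We apply the construction twice, with $\varepsilon=\delta^2$ and with $\tilde\varepsilon=\delta^2+\delta^3$. A tilde marks the quantities of the second construction. By Proposition 3, the constant $\eta=\tilde\mu-\mu$ satisfies $\frac12\delta^3\le\eta\le\delta$. Hence (12) gives

$$\tilde\alpha-\alpha=\theta(y)\big(\eta+O(\delta^4)\big)=\eta\,\theta(y)\big(1+O(\delta)\big).$$

We have $\theta(y)<\frac43$ and $\mu,\tilde\mu\le\frac58$, so $\alpha,\tilde\alpha\in[0,1]$ for small $\delta$. On this interval $\cos$ and $\cosh$ are Lipschitz and exceed $\frac12$. The mean value theorem therefore gives

$$\tilde S-S=(\tilde\alpha-\alpha)\sqrt{1-\sigma S^2}\,\big(1+O(\delta)\big).$$

Combining the last two equalities, we obtain

$$\frac{\tilde S-S}{\eta\sqrt{\sigma(1-y^2)(1-\sigma S^2)}}=\Phi(y)\big(1+O(\delta)\big).\tag{13}$$

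We write $S^2$ as the radicand of $S$. Each of $\tilde S,S,S^2,y^2$ then contains $y$ twice, and the left-hand side of (13) has size $O(\log\log(1/\delta))$.

Take $\sigma=1$ for $J=[\frac34,1]$ and $\sigma=-1$ for $J=[1,\frac32]$, and substitute $y-\sigma\delta$ for $y$. The resulting expression is defined on all of $J$, and $\Phi(y-\sigma\delta)=\Phi(y)(1+O(\delta))$. We choose $\delta=2^{-p-C}$ with $C$ sufficiently large and make the constants rational. ∎

### 4.3 Extending the Range

**Theorem 4.3.** *Let $p\ge2$. The function $\arctan(x)$ on $x>0$ and the function $\ln(1+x)$ on $0<x\le2^p$ can each be approximated with precision $p$ by:*

*i. an algebraic expression of size $O(\log p)$ with $O(1)$ occurrences of $x$;*

*ii. a subtraction-free expression of size $O(\log^2p)$.*

*The size in part i is optimal up to a constant factor.*

*Proof.* For the arctangent, put $t=x/(1+\sqrt{1+x^2})\in(0,1)$. The half-angle formula and (2) give

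$$\arctan(x)=2t\,\Phi\big(\sqrt{1+t^2}\big).$$

The argument of $\Phi$ lies in $[1,\frac32]$, so Theorems 4.2 and 4.1 give parts i and ii.

For the logarithm, put $k=\lceil\log_2(p+1)\rceil$ and $z_i=(1+x)^{2^{-i}}$. Each $z_i$ is a subtraction-free chain, and $z=z_k$ lies in $(1,2]$. By (2),

$$\ln(1+x)=2^{k+1}\,\frac{z-1}{z+1}\,\Phi\Big(\frac{2\sqrt z}{1+z}\Big).$$

The argument of $\Phi$ lies in $[\frac34,1]$ and has size $O(\log p)$. Theorem 4.2 gives part i. For part ii we use Theorem 4.1 and write the single factor $z-1$ as $x/\prod_{i=1}^k(1+z_i)$, which has size $O(\log^2p)$.

Optimality follows from Theorem 3.1 by restricting $x$ to $[1,2]$. ∎

The expressions in part ii can take the place of the Riemann sums in [1, Theorems 6.3 and 6.4], and they are evaluated in one pass. To obtain $\ln(w)$ for $w>1$, one must first form $x=w-1$. This subtraction reflects the ill-conditioning of the logarithm near $1$.

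## 5 Approximating the Remaining Operations by Inversion

We obtain $\exp$ and $\tan$ by inverting $\ln$ and $\arctan$. Newton's method would need about $\log_2p$ rounds, and each round multiplies the size of the tree by a constant. We therefore use fewer rounds of higher order. For this we need to evaluate a polynomial of high degree without copying its argument many times.

### 5.1 Polynomials

**Theorem 5.1.** *Let $T$ be a real polynomial of degree at most $\ell$, where $\ell\ge1$. Let $I$ be a compact interval and $\eta>0$. There is an algebraic expression $G$ with at most two occurrences of its variable such that $|G-T|\le\eta$ on $I$. Its size is $O(\ell)$, with an absolute implied constant.*

*Proof.* As $M\to\infty$, the functions $T(y)/\prod_{i=1}^{\ell+1}(1+\frac y{iM})$ converge to $T$ uniformly on $I$. By partial fractions, it therefore suffices to approximate

$$R(y)=\sum_{i=1}^{\ell+1}\frac{c_i}{y+iM},\qquad\text{where } y+M>0\text{ on }I .$$

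For $h>0$ and $z>2h$, let

$$\psi_h(z)=\frac{z+\sqrt{z^2-4h^2}}2=\frac{2h}{1-\sqrt{1-\dfrac{4h}{z+2h}}}-h .$$

The first form shows that $\psi_h(z)=z-h^2/z+O(h^4)$, uniformly on compact subsets of $(0,\infty)$. The second form is a chain.

For $c_i\ne0$ and a small $\tau>0$, put $h_i=\tau\sqrt{|c_i|}$. On a neighbourhood of $I$ we have the chain

$$y\mapsto\psi_{h_i}(y+iM)-iM=y-\frac{\tau^2|c_i|}{y+iM}+O(\tau^4).$$

Let $A$ be the composition of these chains over all $i$ with $c_i<0$, and let $B$ be their composition over all $i$ with $c_i>0$. An empty composition is $y$. Under composition the terms of order $\tau^2$ add, so

$$A(y)-B(y)=\tau^2R(y)+O(\tau^4)$$

uniformly on $I$, with an implied constant independent of $\tau$. We take $G=(A-B)/\tau^2$ for a sufficiently small $\tau$ and make the constants rational. ∎

### 5.2 Arbitrary Expressions

**Theorem 5.2.** *Let $F$ be an expression of grammar (1), in any number of variables, that is defined on a compact set $X$. For $p\ge2$ there is an algebraic expression $E$ of size $2^{O(\sqrt{\log p})}$ with $|E-F|\le2^{-p}$ on $X$. The implied constant depends on $F$ and $X$.*

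*Proof.* We may assume that $p$ is large.

**Base interval:** Let $f$ be $\exp$ or $\tan$, and let $x\in[\frac12,1]$. Write the addition law of $f$ as $f(a+b)=f(a)\oplus f(b)$. Thus $y\oplus w$ is $yw$ or $(y+w)/(1-yw)$.

Put $k=\lceil\sqrt{\log_2p}\,\rceil$ and $\ell=2^k$. Let $T$ be the Taylor polynomial of $f$ at $0$ of order $\ell$. We use two expressions, each with absolute error at most $2^{-p}$:

- $G$ approximates $T$ on $[-\frac12,\frac12]$, by Theorem 5.1.
- $\Lambda$ approximates $f^{-1}$ on $f([\frac14,\frac54])$, by Theorem 4.3.i.

Define

$$y_{i+1}=y_i\oplus G\big(x-\Lambda(y_i)\big),\qquad d_i=x-f^{-1}(y_i).$$

All Taylor coefficients of $f$ lie in $[0,1]$. Hence $|T'(d)|\le4$ and $|T(d)-f(d)|\le2|d|^{\ell+1}$ for $|d|\le\frac12$. If $|d_i|\le\frac18$, then $w_i=G(x-\Lambda(y_i))$ therefore satisfies

$$|w_i-f(d_i)|\le2|d_i|^{\ell+1}+5\cdot2^{-p}.$$

For $w_i$ near $f(0)$, the addition law gives $d_{i+1}=d_i-f^{-1}(w_i)$, and $f^{-1}$ is Lipschitz there. So there are absolute constants $C$ and $0<\rho\le\min(\frac18,\frac1{2C})$ such that, whenever $|d_i|\le\rho$, the value $y_{i+1}$ is defined and

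$$|d_{i+1}|\le C\big(|d_i|^{\ell+1}+2^{-p}\big)\le\max\big(|d_i|^\ell,\ 2C\,2^{-p}\big)\le\rho .$$

We start with a fixed polynomial $y_0(x)$ for which $|d_0|\le\rho$ on $[\frac12,1]$. Since $\ell^k\ge p$, we obtain $y_k=f(x)+O(2^{-p})$.

The tree for $y_{i+1}$ consists of $O(1)$ copies of the tree for $y_i$ and $O(\ell+\log p)$ other nodes. Hence $y_k$ has size $2^{O(k)}=2^{O(\sqrt{\log p})}$. Increasing $p$ by a constant reduces the error to $2^{-p}$.

**Other intervals:** On a fixed compact interval, write $x=2m(t-\frac34)$ with $t\in[\frac12,1]$ and a fixed positive integer $m$. Then $e^x$ is a constant multiple of $(e^t)^{2m}$. Also, $\sin(x)$ and $\cos(x)$ are fixed rational functions of $\tan(t)$ without real poles. For the other two functions we apply Theorem 4.3 to the identities

$$\ln(x)=\ln(Mx)-\ln(M),\qquad \arctan(x)=2\arctan\big(x+\sqrt{1+x^2}\big)-\tfrac\pi2 ,$$

where $M$ is a sufficiently large constant.

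**Composition:** We use induction on $F$. The arguments of each operation range over a compact subset of its open domain. The operation is Lipschitz on a neighbourhood of that subset, so it suffices to approximate the arguments with error $2^{-p-O(1)}$. Substituting an expression of size $s$ into one of size $s'$ gives size at most $ss'$. The number of substitutions depends only on $F$, so the size remains $2^{O(\sqrt{\log p})}$. ∎

Together with Theorem 3.1.ii, this shows that square roots give a superpolynomial saving in size for every transcendental operation of the grammar.

## 6 Loss of Precision in a Single Subtraction

We now measure expressions by their length, so the digits of the constants are counted. By induction, the value of a closed rational expression of length $n$ has numerator and denominator at most $2^n$ in absolute value. If it differs from $1$, then it differs by at least $2^{-n}$. With square roots the difference can be much smaller, even for expressions that are evaluated in one pass.

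We first construct two short chains that agree to high order.

**Theorem 6.1.** *For every integer $\ell\ge2$ there is a subtraction-free expression $H(t)$ of size $O(\ell^2)$ and length $O(\ell^4)$, with two occurrences of $t$, such that $H$ is not constant and*

$$|H(t)-1|\le|t-1|^\ell\qquad\text{for }|t-1|\le\tfrac14.\tag{14}$$

*Proof.* Put $m=\ell^2$ and $q_0=4^m$. Consider all integer sequences $q=(q_1,\dots,q_m)$ with $4^{m-j}\le q_j<2\cdot4^{m-j}$. There are $2^{m(m-1)}$ such sequences, and each has $q_m=1$. The numbers $\lambda_j=2q_j/q_{j-1}$ lie in $(0,1)$. Thus

$$y_0=t,\qquad y_j=\sqrt{(1-\lambda_j)+\lambda_jy_{j-1}},\qquad A_q=y_m$$

defines a subtraction-free chain of size $O(m)$ and length $O(m^2)$, with $A_q(1)=1$.

Write $y_j=1+2q_jv_j$. Squaring the recurrence gives $v_{j-1}=v_j+q_jv_j^2$. Therefore

$$R_q\Big(\frac{A_q(t)-1}2\Big)=\frac{t-1}{2\cdot4^m},\qquad\text{where } R_q=(v+q_1v^2)\circ\dots\circ(v+q_mv^2).\tag{15}$$

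**The polynomials $R_q$ are distinct:** The polynomial $R_q$ is invariant under reflection in the point $-1/(2q_m)$. This point is therefore the mean of its roots. So $R_q$ determines the innermost quadratic, and hence the composition of the remaining ones. Repeating this argument recovers $q$.

**Two of them agree to order $\ell$:** The polynomial $v+cv^2$ is bounded coefficientwise by $v/(1-cv)$. Composing functions of the latter form adds their parameters. Since $q_1+\dots+q_m<4^m$, the coefficient of $v^i$ in $R_q$ is an integer in $[0,4^{m(i-1)})$ for each $i\ge2$. The coefficient of $v$ is $1$. Thus $R_q\bmod v^{\ell+1}$ takes at most

$$\prod_{i=2}^{\ell}4^{m(i-1)}=2^{m\ell(\ell-1)}<2^{m(m-1)}$$

values. We choose $q\ne q'$ with $R_q\equiv R_{q'}\pmod{v^{\ell+1}}$. Their inverse power series are distinct and agree to the same order. By (15), $A_q-A_{q'}$ is not identically zero and has a zero of order at least $\ell+1$ at $t=1$. Hence $H=A_q/A_{q'}$ is not constant.

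**Proof for inequality (14):** For complex $w$ with $|w-1|<1$ we have $|\sqrt w-1|\le|w-1|$. So each chain is holomorphic on the disc $|t-1|<1$ and satisfies $|A_q(t)-1|\le|t-1|$ there. The Schwarz lemma gives

$$|A_q(t)-A_{q'}(t)|\le2|t-1|^{\ell+1}.$$

For $|t-1|\le\frac14$ we also have $|A_{q'}(t)|\ge\frac34$, and (14) follows. ∎

**Theorem 6.2.** *For every sufficiently large $n$ there is a closed subtraction-free expression $E$ of length at most $n$ such that*

$$0<|E-1|<2^{-L},\qquad L=n^{(\log_2n)/20}.$$

*Every fraction that approximates $E-1$ with precision at least $1$ has a denominator larger than $2^{L-1}$.*

*Proof.* For an integer $i\ge1$, put $\ell=2^i$ and $k=2i$. Let $H_k$ be the $k$-fold iterate of the expression $H$ of Theorem 6.1. Its tree contains $2^k-1$ copies of $H$ and $2^k=\ell^2$ occurrences of $t$. Hence it has size $O(\ell^4)$ and length $O(\ell^6)$. By (14),

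$$|H_k(t)-1|\le4^{-\ell^k}\qquad\text{for }|t-1|\le\tfrac14 .$$

The function $H_k$ is a composition of nonconstant analytic maps of $(0,\infty)$ to itself, so it is not constant. By Proposition 1, $H_k-1$ has at most $2^{O(\ell^4)}$ zeros. There is thus an integer $N\ge4$ with $O(\ell^4)$ digits such that $H_k(1+\frac1N)\ne1$.

Let $E=H_k(1+\frac1N)$. Its length is at most $C2^{6i}$ for an absolute constant $C$. We choose the largest $i$ with $C2^{6i}\le n$. Then

$$\log_2(\ell^k)=2i^2=\tfrac1{18}(\log_2n)^2-O(\log n),$$

so $\ell^k\ge L$ for large $n$.

If $r$ approximates $E-1$ with precision at least $1$, then $0<|r|<2|E-1|<2^{1-L}$. This gives the bound on the denominator. ∎

Consequently, no implementation of the procedure Compute of [1] that writes its output as a fraction in binary can run in time $n^{o(\log n)}$. This holds already at precision $1$, for nonzero algebraic expressions with a single subtraction.

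## 7 Related Work

Fast evaluation by the arithmetic-geometric mean and Landen transformations goes back to Brent [2] and Salamin. Borwein and Borwein [3] study the resulting operation counts, and Ahrendt [5] computes the exponential with $O(\log^2p)$ field operations. A recent algorithm for the arctangent [6] uses a cached sequence of arithmetic and geometric means, as we do. Fawzi, Saunderson and Parrilo [7] combine square roots with Padé approximation to obtain a description of the logarithm of size $O(\sqrt p)$. All these bounds allow intermediate values to be shared. Our contribution is to obtain logarithmic and subpolynomial bounds without sharing.

The identities in Section 4 are forms of the classical Gauss transformation for elliptic integrals of the first and second kind [8]. Our constructions rest on writing one step as the chain (4), and on extracting $\theta$ from few copies of that chain. Inversion of high order through an addition law is standard; see, for example, [9]. The maps $\psi_h$ are slit maps, whose compositions are familiar from the Loewner equation and from numerical conformal mapping [10]. Theorem 5.1 uses them to avoid copying an argument.

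Separation bounds [11] imply that a nonzero algebraic expression of length $n$ has absolute value at least $2^{-2^{O(n)}}$. Richardson and Elsonbaty [12] and van der Hoeven [4] refuted conjectured linear bounds on the number of cancelled digits in elementary expressions. Van der Hoeven also excluded polynomial bounds. The scheme of iterating an expression with two occurrences of its variable and a zero of high order is his, and as we recall, he also applies it to square roots. Superpolynomial cancellation is therefore not new. Section 6 adds a polynomial bound on the length of the two chains, which yields the rate $n^{\Omega(\log n)}$, and it confines all cancellation to one subtraction. We know of no earlier bound of this strength for trees with square roots.

## 8 Conclusion

We determined, up to a constant factor, the number of nodes needed to approximate the logarithm and the arctangent by algebraic expression trees. We gave subtraction-free approximations of polylogarithmic size for these two functions, and approximations of subpolynomial size for the whole grammar on compact sets that avoid its singularities. These bounds count nodes only, and we claim no improvement in bit complexity. We also showed that cancellation can be quasi-polynomial in the full length of an expression.

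Three gaps remain:

- For subtraction-free approximations of the logarithm and the arctangent, the optimal size lies between $\Omega(\log p)$ and $O(\log^2p)$.
- For the exponential, sine and cosine, the optimal size lies between $\Omega(\log p)$ and $2^{O(\sqrt{\log p})}$.
- The largest possible number of cancelled bits at length $n$ lies between $n^{\Omega(\log n)}$ and $2^{O(n)}$.

## Appendix A: Auxiliary Propositions

**Proposition 1.** *Let $E(x)$ be an algebraic expression of size $s$ that is defined on an interval $I$ of positive length. Then $P(x,E(x))=0$ on $I$ for a nonzero real polynomial $P(x,y)$ of degree at most $s2^s$ in $x$ and at most $2^s$ in $y$. For rational $E$ the bounds are $s$ and $1$. If $E$ is not identically zero, then it has at most $s2^s$ zeros in $I$.*

*Proof.* We may assume that $E$ is not constant. Its sub-expressions are analytic on $I$. They generate a field $\mathcal F$ of degree $d\le2^s$ over $\mathbb R(x)$, with $d=1$ for rational $E$.

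For $g\in\mathcal F$, let $\deg g$ be the degree of its divisor of poles, with value $0$ for constants. For nonconstant $g$ we have $\deg g=[\mathcal F:\mathbb R(g)]$ [13, Theorem 1.4.11]. This degree is subadditive under sums and products. It does not increase under negation, inverse or square root. Since $\deg x=d$, we obtain $\deg E\le sd$.

The irreducible relation $P$ between $x$ and $E$ has degree $[\mathbb R(x,E):\mathbb R(E)]\le sd$ in $x$ and degree at most $d$ in $y$. It is not divisible by $y$. Every zero of $E$ is a root of the nonzero polynomial $P(x,0)$. ∎

**Proposition 2.** *Let $I$ be a fixed compact interval of positive length and $\omega\in\{1,\mathrm i\}$. Let $F(u)=\sum_{|j|\le A}h_j(u)e^{j\omega u}$ with complex polynomials $h_j$ of degree at most $B$, where $A,B\ge1$. Put $N=(2A+1)(B+1)$. Then all coefficients of the $h_j$ have absolute value at most $N^{O(N)}\max_I|F|$.*

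*Proof.* We may assume that $I=[u_0,u_0+N\tau]$ has length at most $1$ and that $\max_I|F|\le1$. Put $u_r=u_0+r\tau$ and $w_j=e^{-j\omega\tau}$. Since $|j\tau|\le\frac14$, we have $\frac12\le|w_j|\le2$, and distinct $w_j$ are at distance at least $\tau/2$.

The generating function $\Gamma(w)=\sum_{r\ge0}F(u_r)w^r$ equals $U(w)/V(w)$, where $V=\prod_j(1-w/w_j)^{B+1}$ and $\deg U<N$. The coefficients of $U$ depend only on $F(u_0),\dots,F(u_{N-1})$ and are bounded by $3^N$.

On the circle $|w-w_j|=\tau/4$ we have $|V|\ge(\tau/8)^N$. The residue of $\Gamma(w)w^{-r-1}$ at $w_j$ is $-h_j(u_r)e^{j\omega u_r}$. Integrating over the circle gives $|h_j(u_r)|\le N^{O(N)}$ for $0\le r\le B$. Lagrange interpolation at these $B+1$ points bounds the coefficients of $h_j$. ∎

**Proposition 3.** *With the notation of Section 4.1, inequality (3) holds. Moreover, for $0<\varepsilon<\tilde\varepsilon<1$,*

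$$\frac{\tilde\varepsilon-\varepsilon}2\le\mu(\tilde\varepsilon)-\mu(\varepsilon)\le\frac{\tilde\varepsilon-\varepsilon}{\varepsilon}.$$

*Proof.* Put $r_j=a_j/b_j$, so that $r_{j+1}=\frac12(r_j^{1/2}+r_j^{-1/2})$. This gives $r_{j+1}\le\sqrt{r_j}$ and $r_{j+1}-1\le(r_j-1)^2/8$.

Let $k=\lceil\log_2\log_2(1/\varepsilon)\rceil\ge1$. The first inequality gives $r_k\le2$. The second then gives $r_{2k+1}-1\le2^{3-6\cdot2^k}$. Since $n=2k+2$ and $2k+5\le4\cdot2^k$, we obtain

$$2^n(r_{n-1}-1)\le2^{-2\cdot2^k}\le\varepsilon^2 .$$

The arithmetic and geometric means are monotone, homogeneous and concave, so their iterated limit has the same properties. Monotonicity and homogeneity give $\mu(\tilde\varepsilon)\le(\tilde\varepsilon/\varepsilon)\mu(\varepsilon)$. This proves the upper bound, since $\mu\le1$. By concavity, the slope of $\mu$ over $[\varepsilon,\tilde\varepsilon]$ is at least its slope over $[\tilde\varepsilon,1]$. The latter is at least $\frac12$, because $\mu(1)=1$ and $\mu(\tilde\varepsilon)\le(1+\tilde\varepsilon)/2$. ∎
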